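\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bn}{\mathbf{n}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bz}{\mathbf{z}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bc}{\mathbf{c}}\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}\newcommand{\J}{\mathbf{J}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}\newcommand{\X}{\boldsymbol{\Xi}}\newcommand{\Id}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}\DeclareMathOperator{\sign}{sign}

\title{\textbf{Imaginary-coded attractors in a stable,\\ rhythmically driven network}}
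\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a network that homeostasis keeps stable still have memory attractors? Susman, Brenner and Barak proposed that memories are protected when they are stored in imaginary eigenvalues of the connectivity. Their continuous-time attractors, however, need an added real part that breaks stability. We prove that one sinusoidal input, identical for all neurons, removes this need. In a network of $N$ tanh units with anti-symmetric Hebbian weights of suitable strength, it turns $cN$ random binary memories into coexisting attractors, with a small residual error. With stable symmetric weights, no input produces two distinct attractors. A memory is an attractor whenever its strength lies in a fixed window, however strong the other memories are, and a global gain can bring any memory into this window. Recall also survives anti-symmetric synaptic fluctuations of unlimited amplitude within a random subspace of dimension $cN$, together with arbitrary perturbations of small norm. The constant $c>0$ is not computed.
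\end{abstract}

\section*{}
Synaptic strengths change spontaneously, by amounts comparable to those attributed to activity \cite{Dvorkin}. A theory of long-term memory must say what survives these changes, and how it is read out.

Susman, Brenner and Barak \cite{SBB} offered an answer to the first question. Homeostatic plasticity has to keep a network stable, and stability restricts only the real parts of its eigenvalues. Information placed in the imaginary parts, for example by an anti-symmetric spike-timing rule, should therefore be left alone. They supported this principle with simulations, and noted that they had not proved it.

The second question exposes a difficulty. To obtain limit cycles in continuous time, they added a symmetric term which moves the memory eigenvalues into the unstable half-plane. Without it, their simulated activity decays to zero (see the Methods of \cite{SBB}). Sustained recall thus rests on the very component that homeostasis is expected to remove. The protected component has not been shown to support attractors in this model.

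Here we show that it does support them, once all neurons receive a common rhythm. The rhythm carries no information about any memory. For random binary patterns at a small linear load, a brief cue selects one memory, and the network then replays it indefinitely with few errors. Under the same stability constraint, symmetric weights forget the cue whatever the input. In this sense the principle of \cite{SBB} becomes a theorem: in a stable network the attractor capacity of the real code is zero, and that of the imaginary code is at least linear in network size.

The proof reveals a second protection. Its error bound depends on the \emph{dimension} of the interfering anti-symmetric connectivity, assumed to be randomly oriented, and is independent of its \emph{magnitude}. A weak memory can therefore be recalled beside arbitrarily strong ones, or beneath low-rank anti-symmetric fluctuations that dominate the synaptic weights.

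\section*{Results}

We use the rate network of \cite{SBB},
\begin{equation}
\dot\bx=-\bx+\W\phi(\bx)+\mathbf b(t),\qquad \bx\in\mathbb R^N,\quad \phi=\tanh. \label{eq:net}
\end{equation}
As in that work, $\W$ is \emph{stable} if all its eigenvalues have real part less than $1$. We write $\ip{\ba}{\ba'}=\ba^T\ba'/N$ and $\|\ba\|^2=\ip\ba\ba$. For matrices, $\|\cdot\|$ is the operator norm.

A memory is a pair $\bu,\bv\in\{\pm1\}^N$, and all patterns are independent and uniform. An imaginary-coded memory of strength $\rho$ contributes $\rho\J$ to the connectivity, where
\[
\J=\tfrac1N\left(\bu\bv^T-\bv\bu^T\right).
\]
We write $\J_k$ for the matrix of the $k$-th pair $\bu^k,\bv^k$. By a real code we mean a symmetric connectivity.

\paragraph{Stability leaves no real-coded attractors.}
Two known facts delimit the problem. The first is a case of the circle criterion \cite{Zames}; for symmetric weights see \cite{Centorrino}. The second is a classical stability result \cite{Forti}. Short proofs are included in S3.

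\begin{proposition}\label{prop:known}
Let $\W$ be constant, with symmetric part $\mathbf S$ and anti-symmetric part $\mathbf A$, and let $s=\max(0,\lambda_{\max}(\mathbf S))$.

(a) If $s+\|\mathbf A\|/2<1$, then any two solutions of Eq.~\eqref{eq:net} with the same input converge to each other. This includes every stable symmetric $\W$.

(b) If $s=0$, then $\W$ is stable, and for each constant input a single equilibrium attracts all solutions. This includes every anti-symmetric $\W$.
\end{proposition}

A stable real code therefore cannot hold a cue, and an imaginary code cannot hold one under constant input. What remains is a large anti-symmetric part combined with a time-varying input.

\paragraph{A uniform rhythm creates imaginary-coded attractors.}
From here on, unless stated otherwise, every neuron receives the same sinusoid,
\begin{equation}
\mathbf b(t)=\big(y(t)+\dot y(t)\big)\one,\qquad y(t)=\mu\sin\omega t. \label{eq:rhythm}
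\end{equation}
Consider first one memory, $\W=\rho\J$, and put $\bs^\pm=(\bu\pm\bv)/2$. Suppose that the four possible values of $(u_i,v_i)$ are equally frequent. Then $\bx=y\one+p\,\bs^++q\,\bs^-$ solves Eq.~\eqref{eq:net} when
\begin{equation}
\dot p=-p-\rho\,\psi(q,y),\qquad \dot q=-q+\rho\,\psi(p,y),\qquad
\psi(p,y)=\tfrac12\big[\phi(p+y)+\phi(p-y)\big]. \label{eq:plane}
\end{equation}
Without leak and rhythm, this is a conservative oscillator whose orbits have the symmetry of a square. The rhythm deforms these orbits twice per cycle. An orbit turning at half the frequency of the rhythm meets each deformation at the same phase, and can draw enough energy to balance the leak.

Our main result is that such an orbit exists, and that it persists when many other connections are added. We allow connectivities of the form
\begin{equation}
\W(t)=\rho\J+\X\G(t)\X^T+\Z(t),\qquad \G(t)+\G(t)^T\preceq0,\qquad \|\Z(t)\|\le\epsilon. \label{eq:W}
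\end{equation}
The columns of $\X$ are other patterns, or directions of synaptic fluctuation. Every anti-symmetric $\G$ is allowed, with no bound on its size or rate of change. The matrix $\Z$ is small but otherwise arbitrary.

\begin{theorem}\label{thm:main}
Fix $R\ge1$. There are positive constants $\omega,\mu,\alpha_0,\epsilon_0,\delta,\lambda,C$, depending only on $R$ and satisfying $4C(\sqrt{\alpha_0}+\epsilon_0)\le\delta\le1/4$, with the following properties.

(i) For each $\rho\in[\omega,R\omega]$, Eq.~\eqref{eq:plane} has a solution $(p_\rho,q_\rho)$ of period $4\pi/\omega$. Put $\bx^\rho=y\one+p_\rho\bs^++q_\rho\bs^-$. At the times $j\pi/\omega$, $j=0,1,2,\dots$, every coordinate of $\bx^\rho$ exceeds $1$ in modulus, and the signs run through the cycle
\[
\bu\ \to\ -\bv\ \to\ -\bu\ \to\ \bv\ \to\ \bu .
\]
At some time $t_*$ we have $\bx^\rho(t_*)=y(t_*)\one+r\bu$, with $0<r\le C$.

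(ii) Let $0<\alpha\le\alpha_0$, and let $\X$ consist of at most $\alpha N$ columns of independent uniform signs, independent of $\bu,\bv$. With probability at least $1-CNe^{-\alpha N}$, the following holds simultaneously for all $\rho\in[\omega,R\omega]$, all $\epsilon\le\epsilon_0$, all connectivities \eqref{eq:W} and all $t_0$. Every solution of Eqs.~\eqref{eq:net} and \eqref{eq:rhythm} with $\delta_0:=\|\bx(t_0)-\bx^\rho(t_0)\|\le\delta$ satisfies
\begin{equation}
\|\bx(t)-\bx^\rho(t)\|\le C\left(\delta_0e^{-\lambda(t-t_0)}+\sqrt\alpha+\epsilon\right)\qquad\text{for all }t\ge t_0. \label{eq:main}
\end{equation}
The same holds with the idle state $y(t)\one$ in place of $\bx^\rho(t)$.
\end{theorem}

The proof is given in Methods, with the planar orbit constructed in S1. Since the statement holds for all $\G$ and $\Z$ at once, these may depend on the patterns and on the activity.

We call a memory an \emph{attractor} when Eq.~\eqref{eq:main} holds for it. For constant weights, the flow over sufficiently many periods then maps the ball of radius $\delta$ about $\bx^\rho(0)$ into the ball of radius $\delta/2$. This ball thus contains an attracting set in the usual sense.

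The theorem gives a retrieval protocol. Started near the idle state, the network stays near it, so the rhythm alone evokes nothing. A pulse $r\tilde\bu$ at phase $t_*$ moves the network into the basin of the memory, provided $\tilde\bu$ differs from $\bu$ on a sufficiently small fixed fraction of neurons. No further cue is needed. The network corrects $\bu$ and also produces $\bv$, which was never presented. At the times $j\pi/\omega$, the fraction of wrong signs is eventually $O(\alpha+\epsilon^2)$.

\paragraph{Strong memories do not mask weak ones.}
We now store $M$ memories with arbitrary positive strengths, and allow a global gain $g>0$:
\begin{equation}
\W(t)=g\Big(\sum_{k=1}^M\rho_k\J_k+\Z(t)\Big). \label{eq:many}
\end{equation}
When $\Z=0$, this matrix is stable at every gain.

\begin{corollary}\label{cor:cap}
Let $\alpha\le\alpha_0$ and $M\le\alpha N/2$. With probability at least $1-CN^2e^{-\alpha N}$, the following holds for all strengths, all gains and all $\Z$ with $\epsilon:=g\sup_t\|\Z(t)\|\le\epsilon_0$. Every memory with $g\rho_k\in[\omega,R\omega]$ is an attractor, and these attractors are distinct.
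\end{corollary}

If all strengths lie within a factor $R$ of each other, then at one gain the same rhythm supports all $M$ attractors. Otherwise the gain selects which memories are accessible, and the rest do no harm. In particular, memory $k$ is an attractor at gain $\omega/\rho_k$ as soon as
\[
\rho_k\ge(\omega/\epsilon_0)\sup_t\|\Z(t)\|.
\]
A homeostatic rule that changes only the symmetric part, and keeps its norm bounded, therefore spares every sufficiently strong imaginary-coded memory.

A real Hebbian code lacks this independence of strengths, even when stability is abandoned.

\begin{proposition}\label{prop:mask}
There are absolute constants $\alpha_1,\delta_1,c_1>0$ such that, for odd $N$ and $M\le\alpha_1N$, the following holds with probability tending to one, for all positive strengths. Let $\W=\frac1N\sum_l\rho_l\bu^l(\bu^l)^T$ and $\mathbf b=0$. If a linearly stable equilibrium satisfies $u_i^kx_i\ge1/2$ for all but $\delta_1N$ neurons, then $\rho_k\ge c_1\max_l\rho_l/N$.
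\end{proposition}

For example, take noise-free strengths $\rho_k=2^{-k}$, with the best gain allowed for each memory. The real code retrieves at most $O(\log N)$ memories, a limit familiar from signal-to-noise analyses \cite{AmitFusi}. The imaginary code retrieves all $\lfloor\alpha_0N/2\rfloor$.

\paragraph{Recall survives unbounded low-rank fluctuations.}
Theorem~\ref{thm:main} already allows unlimited anti-symmetric fluctuations within a fixed random subspace, for all time. The subspace can also be replaced repeatedly.

\begin{corollary}\label{cor:fluct}
There is $T>0$, depending only on $R$, with the following property. Let $\alpha\le\alpha_0$ and $M\le\alpha N/4$. Let $\X_0,\X_1,\dots$ be sign matrices with at most $\alpha N/2$ columns each, drawn uniformly and independently of each other and of the memories. During $[jT,(j+1)T)$, add $\X_j\G(t)\X_j^T$ to Eq.~\eqref{eq:many}, with any $\G$ such that $\G+\G^T\preceq0$. With probability at least $1-2CN^2e^{-\alpha N/2}$, every memory covered by Corollary~\ref{cor:cap} satisfies Eq.~\eqref{eq:main}, with $t_0=0$ and different constants $C,\lambda$, until time $Te^{\alpha N/2}$.
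\end{corollary}

The fluctuating part may exceed the memory part by any factor, including one that grows with $N$. Snapshots of the connectivity from different epochs can then be almost uncorrelated, while the network goes on replaying the same memory.

\paragraph{Lifetime of a memory trace.}
Independent noise at each synapse has full rank, and it does set a limit. Consider the dissipative rule of \cite{SBB}, in which weights decay at rate $\beta$ and receive white noise. A memory of age $t$ has strength $\rho_{\rm init}e^{-\beta t}$, and the stationary noise $\Z$ has independent $\mathcal N(0,\sigma^2/N)$ entries. We hold the weights fixed during recall.

\begin{corollary}\label{cor:life}
In Eq.~\eqref{eq:many}, let $M\le\alpha_0N/2$, let the strengths be deterministic, and let $\Z$ be this Gaussian matrix, independent of the patterns. With probability tending to one, every memory with $\rho_k\ge3\omega\sigma/\epsilon_0$ is an attractor at gain $\omega/\rho_k$. If $\rho_k\le\sigma/3$, then any procedure that is given $\W$, $\bu^k$ and all other memories gets each coordinate of $\bv^k$ wrong with probability greater than $0.3$.
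\end{corollary}

At this load a memory therefore remains retrievable up to age $\beta^{-1}[\ln(\rho_{\rm init}/\sigma)+O(1)]$, whatever the strengths of later memories. No decoder improves on this by more than a bounded number of decay times. The three corollaries are proved in S2, and Proposition~\ref{prop:mask} in S3.

\section*{Discussion}

We have shown that the component of connectivity which stability leaves free can support associative memory, given a common rhythm. The anti-symmetric weights hold the information, and the rhythm supplies the energy. Because these weights supply no energy themselves, a strong memory does not overwhelm a weak one.

Several earlier studies treat oscillatory recall. Scarpetta, Li and Hertz \cite{Scarpetta} retrieve patterns by resonance with an oscillating input that carries the pattern, for a number of patterns negligible compared with $N$. Yoon and Kim \cite{Yoon} analyze a linear version of the model of \cite{SBB} under a sustained periodic cue, where each input has a single attractor. Autonomous cycles in non-reciprocal Hopfield networks were studied at vanishing load by Xue et al.\ \cite{Xue}, and at linear load, by dynamical mean-field theory, by Aguilera and De Martino \cite{Aguilera}. In their stochastic binary model, with coding eigenvalues of unit modulus, the latter find that retrieval fails at every positive load once the argument of the eigenvalue exceeds about $0.32\pi$. A purely imaginary code has argument $\pi/2$.

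Our notion of capacity, with a small residual error, follows the rigorous theory of the Hopfield model \cite{Newman,Komlos}. The cycle in Theorem~\ref{thm:main} is the one that appears in discrete-time anti-symmetric networks \cite{Goles,SBB}. Control theory has long distinguished stability of an equilibrium from convergence of forced solutions to each other \cite{Kulkarni}, and our attractors lie in that gap. The planar orbit is found by Melnikov's subharmonic method \cite{GH}. The interference estimate uses the standard Lyapunov function \cite{Forti}, in the manner of relative-entropy arguments \cite{Dafermos}. To our knowledge, the linear capacity of a stable anti-symmetric network, and its uniformity in the size of the interference, are new.

The result has limits. The constants come from a perturbative argument with $\omega$ large, and we make no claim that they are realistic. The cue must have the right amplitude and phase, to a tolerance independent of $N$. We do not exclude spurious attractors, or show that each attracting set is a single orbit. Learning is taken as given, and homeostasis enters through stability and through bounds on its effect. Networks that are stable only at a low-gain operating point fall outside Proposition~\ref{prop:known}(a). Finally, the pattern distribution matters. For Gaussian patterns the large-$N$ analogue of Eq.~\eqref{eq:plane} is rotation invariant, and its radius decays under every uniform input.

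The mechanism has measurable signatures. Memory-specific activity should oscillate at half the frequency of the common rhythm, and be locked to it. It should disappear when the rhythm is stopped, while the stored memory remains available for later recall.

\section*{Methods}

\subsection*{\normalfont\textit{Conventions}}
Products and functions of vectors are taken coordinatewise, and $\Phi=\ln\cosh$, so that $\Phi'=\phi$. We write $|\cdot|_2$ for the unnormalized Euclidean norm. Time-dependent matrices are measurable and locally bounded, and differential relations hold almost everywhere. The constant $C$ may change from line to line.

The values of $(u_i,v_i)$ divide the neurons into four classes. A vector is \emph{class-constant} if it is constant on each class. For such a vector, an overline denotes the plain mean of its four values.

\subsection*{\normalfont\textit{Geometry of the interfering subspace}}

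\begin{lemma}\label{lem:geo}
There is an absolute constant $C_0$ with the following property. Let $\alpha$ be sufficiently small, put $\eta=C_0\sqrt\alpha$, and let $\X$ be as in Theorem~\ref{thm:main}. With probability at least $1-C_0Ne^{-\alpha N}$ we have $\|\X^T\X/N-\Id\|\le\eta$ and, for every class indicator $\chi$, every $\bw$ in the range of $\X$ and every $\bh\in[0,1]^N$,
\begin{gather}
\left|\ip\chi\one-\tfrac14\right|\le\eta,\qquad |\ip\chi\bw|\le\eta\|\bw\|, \tag{G1}\\
\left|\ip\chi{\bw^2}-\tfrac14\|\bw\|^2\right|\le\eta\|\bw\|^2, \tag{G2}\\
\ip\bh{\bw^2}\le\left(\eta+C_0\|\bh\|^{1/2}\right)\|\bw\|^2. \tag{G3}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $\alpha N\ge1$. We use the following standard bound \cite[Theorem 4.6.1 and its proof]{Vershynin}. If $X$ is an $m\times d$ matrix of independent uniform signs and $t\ge0$, then with probability at least $1-2e^{-t^2}$,
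\begin{equation}
\|X^TX-m\Id\|\le C\left[\sqrt m(\sqrt d+t)+(\sqrt d+t)^2\right]. \label{eq:gram}
\end{equation}

By Hoeffding's inequality, each class has size within $\sqrt\alpha N$ of $N/4$, except with probability $2e^{-2\alpha N}$. Condition on $\bu,\bv$. Take the rows of $\X$ in one class, and append a column of ones. Multiplying these rows by independent signs leaves the Gram matrix unchanged and makes all entries independent. Hence Eq.~\eqref{eq:gram} applies, and with $t^2=\alpha N$ it gives, for $\bw=\X\bc$,
\[
\ip\chi{\bw^2}=\left(\tfrac14+O(\sqrt\alpha)\right)|\bc|_2^2,\qquad \ip\chi\bw=O(\sqrt\alpha)\,|\bc|_2 .
\]
Summing over classes gives $\|\bw\|^2=(1+O(\sqrt\alpha))|\bc|_2^2$. This proves the bound on $\X^T\X$, (G1) and (G2).

Next apply Eq.~\eqref{eq:gram} to every set $U$ of $m$ rows, with $t^2=m\ln(eN/m)+\alpha N$. Since $\binom Nm\le(eN/m)^m$, the total failure probability is at most $2Ne^{-\alpha N}$. Using $s\ln(e/s)\le2\sqrt s$ for $0<s\le1$, we obtain
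\[
\ip{\one_U}{\bw^2}\le C\left(\alpha+\sqrt{m/N}\right)\|\bw\|^2 .
\]
Write $\bh=\int_0^1\one_{\{\bh>s\}}\,ds$. Jensen's inequality and $\ip\bh\one\le\|\bh\|$ then give (G3).
\end{proof}

\subsection*{\normalfont\textit{Control of the interference}}

The next lemma is the central estimate. The term containing $\G$ cannot increase the energy $\ip\one{\Phi(\bx)}$, but the recalled oscillation can. By (G2), all interfering directions feel this oscillation through nearly the same mean slope $D(t)$. Dividing the energy by $D$ cancels its effect and leaves only the leak.

\begin{lemma}\label{lem:int}
For every $B\ge1$ there are $c,C>0$ with the following property. Assume (G1)--(G3) with $\eta\le c$. For $t\ge0$ let $\bx=\ba+\bn+\bw$, with all three terms locally Lipschitz, where
\begin{itemize}
\item $\ba$ is class-constant, and $|a_i|,|\dot a_i|\le B$;
\item $\|\bn\|+\|\dot\bn\|\le\gamma(t):=\gamma_0e^{-t}+\gamma_1$, with $0\le\gamma_0,\gamma_1\le c$;
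\item $\dot\bw=-\bw+\X\G(t)\X^T\phi(\bx)$ and $\bw(0)=0$, with $\G+\G^T\preceq0$.
\end{itemize}
Then $\|\bw(t)\|\le C(\eta+\gamma_1+\gamma_0e^{-t/2})$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The vector $\bw$ stays in the range of $\X$. All constants below depend only on $B$ and $C_0$. Put
\[
\mathcal R=(\eta+\gamma)\|\bw\|+\left(\eta+\sqrt{\gamma+\|\bw\|}\right)\|\bw\|^2 .
\]
Let $f$ be one of $\phi,\phi',\phi''$, let $\bh$ be class-constant with entries bounded by $B$, and let $\bz$ satisfy $|z_i|\le|n_i|+|w_i|$. Then
\begin{equation}
\ip{\bh f(\ba+\bn)}{\bw}=O(\mathcal R),\qquad
\ip{\bh f(\ba+\bz)}{\bw^2}=\overline{\bh f(\ba)}\,\|\bw\|^2+O(\mathcal R). \label{eq:taylor}
\end{equation}
For the first identity, replace $f(\ba+\bn)$ by $f(\ba)$ at cost $O(\|\bn\|\|\bw\|)$, and use (G1). For the second, note that $|f(a_i+z_i)-f(a_i)|\le C\min(1,|n_i|+|w_i|)$. So (G3) bounds the cost of replacing $f(\ba+\bz)$ by $f(\ba)$, and (G2) gives the main term.

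Define
\[
E=\ip\one{\Phi(\bx)-\Phi(\ba+\bn)},\qquad D=\overline{\phi'(\ba)} .
\]
Then $\sech^2B\le D\le1$, and $\dot D=\overline{\dot\ba\,\phi''(\ba)}$ is bounded. Differentiating $E$ gives
\begin{align*}
\dot E&=\ip{\phi(\bx)}{\dot\bw}+\ip{\phi(\bx)-\phi(\ba+\bn)}{\dot\ba+\dot\bn}\\
&\le-\ip{\phi(\bx)}{\bw}+\ip{\phi(\bx)-\phi(\ba+\bn)}{\dot\ba}+\gamma\|\bw\| ,
\end{align*}
because $\ip{\phi(\bx)}{\X\G\X^T\phi(\bx)}\le0$. The matrix $\G$ does not appear again.

Expand each coordinate about $\ba+\bn$ by Taylor's theorem, with intermediate points $\ba+\bz_1$, $\ba+\bz_2$ and $\ba+\bz_3$. By Eq.~\eqref{eq:taylor},
\begin{align*}
E&=\ip{\phi(\ba+\bn)}{\bw}+\tfrac12\ip{\phi'(\ba+\bz_1)}{\bw^2}\\
&=\tfrac12D\|\bw\|^2+O(\mathcal R),\\
\ip{\phi(\bx)}{\bw}&=\ip{\phi(\ba+\bn)}{\bw}+\ip{\phi'(\ba+\bz_2)}{\bw^2}\\
&=D\|\bw\|^2+O(\mathcal R),\\
\ip{\phi(\bx)-\phi(\ba+\bn)}{\dot\ba}&=\ip{\dot\ba\,\phi'(\ba+\bn)}{\bw}+\tfrac12\ip{\dot\ba\,\phi''(\ba+\bz_3)}{\bw^2}\\
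&=\tfrac12\dot D\|\bw\|^2+O(\mathcal R).
\end{align*}
Put $L=E/D$. In $\dot L=\dot E/D-\dot DE/D^2$ the two terms proportional to $\dot D\|\bw\|^2$ cancel, so
\[
L=\tfrac12\|\bw\|^2+O(\mathcal R),\qquad \dot L\le-\|\bw\|^2+O(\mathcal R).
\]

Choose $w_*>0$ and $c$ so small that, whenever $\|\bw\|\le w_*$, both error terms are at most $\frac18\|\bw\|^2+C(\eta+\gamma)^2$ in modulus. Up to the first time at which $\|\bw\|=w_*$, we then have
\[
\dot L+L\le C(\eta+\gamma)^2,\qquad \tfrac38\|\bw\|^2\le L+C(\eta+\gamma)^2 .
\]
Since $L(0)=0$, integration gives $\|\bw(t)\|^2\le C(\eta^2+\gamma_1^2+\gamma_0^2e^{-t})$ on this interval. Decrease $c$ until the right side is less than $w_*^2/4$. By continuity $\|\bw\|$ never reaches $w_*$, and the bound holds for all $t$.
\end{proof}

\subsection*{\normalfont\textit{Proof of Theorem~\ref{thm:main}}}

Take $\omega,\mu,\lambda$ and the orbits from Lemma~\ref{lem:orbit} in S1, which gives part (i). For part (ii) we work on the event of Lemma~\ref{lem:geo}, and measure time from $t_0$. Given a solution $\bx$, define $\bn,\bw,P,Q$ by
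\begin{align*}
\dot\bn&=-\bn+\Z\phi(\bx), & \bn(0)&=\bx(0)-\bx^\rho(0),\\
\dot\bw&=-\bw+\X\G\X^T\phi(\bx), & \bw(0)&=0,\\
\dot P&=-P-2\rho\ip{\bs^-}{\phi(\bx)}, & P(0)&=p_\rho(0),\\
\dot Q&=-Q+2\rho\ip{\bs^+}{\phi(\bx)}, & Q(0)&=q_\rho(0).
\end{align*}
Put $\ba=y\one+P\bs^++Q\bs^-$. For every vector $\br$ we have $\J\br=2\bs^-\ip{\bs^+}\br-2\bs^+\ip{\bs^-}\br$, and therefore $\bx=\ba+\bn+\bw$.

Since $|\phi|\le1$, the functions $P,Q,\dot P,\dot Q$ are bounded in terms of $R$ alone. Also $\|\bn\|\le\delta_0e^{-t}+\epsilon$ and $\|\dot\bn\|\le\|\bn\|+\epsilon$. For small $\alpha_0,\epsilon_0,\delta$, Lemma~\ref{lem:int} applies with $\gamma_0=2\delta_0$ and $\gamma_1=3\epsilon$. As $\lambda\le1/2$, it gives
\[
\|\bn\|+\|\bw\|\le Cm(t),\qquad m(t):=\eta+\epsilon+\delta_0e^{-\lambda t}.
\]
By (G1) and the Lipschitz property of $\phi$,
\[
2\ip{\bs^+}{\phi(\bx)}=\psi(P,y)+O(m),\qquad 2\ip{\bs^-}{\phi(\bx)}=\psi(Q,y)+O(m).
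\]
Thus $(P,Q)$ solves Eq.~\eqref{eq:plane} with a forcing of size $O(m)$.

Let $\Delta=|(P-p_\rho,Q-q_\rho)|_2$. The second derivatives of $\psi$ are bounded, so variation of constants and Lemma~\ref{lem:orbit} give
\[
\Delta(t)\le C_1\int_0^te^{-2\lambda(t-t')}\left(m(t')+\Delta(t')^2\right)dt' .
\]
As long as $\Delta^2\le m$, the right side is at most $2C_1m(t)/\lambda$. If $m(0)\le\lambda^2/(8C_1^2)$, this implies $\Delta^2\le m/2$. By continuity, $\Delta\le2C_1m/\lambda$ for all time. Hence
\[
\|\bx-\bx^\rho\|\le\Delta+\|\bn\|+\|\bw\|\le Cm,
\]
which is Eq.~\eqref{eq:main}.

The idle state corresponds to $p=q=0$. The linearization of Eq.~\eqref{eq:plane} there is $-\Id$ plus an anti-symmetric matrix, so its propagator has norm $e^{-(t-t')}$ and the same argument applies. Finally, with $C$ and $\delta\le1/4$ fixed, decrease $\alpha_0$ and $\epsilon_0$ until $4C(\sqrt{\alpha_0}+\epsilon_0)\le\delta$ and $C_0\sqrt{\alpha_0}\le1/8$. \qed

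\begin{thebibliography}{99}\small
\bibitem{Dvorkin} R. Dvorkin and N. E. Ziv. Relative contributions of specific activity histories and spontaneous processes to size remodeling of glutamatergic synapses. \emph{PLoS Biol.} 14, e1002572, 2016.
\bibitem{SBB} L. Susman, N. Brenner and O. Barak. Stable memory with unstable synapses. arXiv:1808.00756, 2018.
\bibitem{Zames} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part II. \emph{IEEE Trans. Automat. Control} 11, 465--476, 1966.
\bibitem{Centorrino} V. Centorrino, A. Gokhale, A. Davydov, G. Russo and F. Bullo. Euclidean contractivity of neural networks with symmetric weights. arXiv:2302.13452, 2023.
\bibitem{Forti} M. Forti and A. Tesi. New conditions for global stability of neural networks with application to linear and quadratic programming problems. \emph{IEEE Trans. Circuits Syst. I} 42, 354--366, 1995.
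\bibitem{AmitFusi} D. J. Amit and S. Fusi. Learning in neural networks with material synapses. \emph{Neural Comput.} 6, 957--982, 1994.
\bibitem{Scarpetta} S. Scarpetta, Z. Li and J. Hertz. Hebbian imprinting and retrieval in oscillatory neural networks. arXiv:cond-mat/0111034, 2001.
\bibitem{Yoon} H.-G. Yoon and P. Kim. STDP-based associative memory formation and retrieval. arXiv:2107.02429, 2021.
\bibitem{Xue} S. Xue, M. Maghrebi, G. I. Mias and C. Piermarocchi. Critical dynamics and cyclic memory retrieval in non-reciprocal Hopfield networks. \emph{SciPost Phys.} 19, 100, 2025.
\bibitem{Aguilera} M. Aguilera and D. De Martino. Storing infinite dynamical attractors in nonreciprocal associative neural networks. arXiv:2609.07341, 2026.
\bibitem{Newman} C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks} 1, 223--238, 1988.
\bibitem{Komlos} J. Koml\'os and R. Paturi. Convergence results in an associative memory model. \emph{Neural Networks} 1, 239--250, 1988.
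\bibitem{Goles} E. Goles. Antisymmetrical neural networks. \emph{Discrete Appl. Math.} 13, 97--100, 1986.
\bibitem{Kulkarni} V. V. Kulkarni and M. G. Safonov. Incremental positivity nonpreservation by stability multipliers. \emph{IEEE Trans. Automat. Control} 47, 173--177, 2002.
\bibitem{GH} J. Guckenheimer and P. Holmes. \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}, Chapter 4. Springer, 1983.
\bibitem{Dafermos} C. M. Dafermos. The second law of thermodynamics and stability. \emph{Arch. Rational Mech. Anal.} 70, 167--179, 1979.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\newpage
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary information}\end{center}

\section{The periodic orbit on a memory plane}

\begin{lemma}\label{lem:orbit}
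For every $R\ge1$ there are $\omega,\mu,C>0$ and $\lambda\in(0,1/2]$ such that, for each $\rho\in[\omega,R\omega]$, Eq.~\eqref{eq:plane} has a solution as in Theorem~\ref{thm:main}(i). These solutions are bounded by $C$. The propagator of the linearized equation along each of them, from time $t'$ to time $t\ge t'$, has norm at most $Ce^{-2\lambda(t-t')}$.
\end{lemma}

\begin{proof}
Put $\tau=\omega t$, $\kappa=\rho/\omega\in[1,R]$ and $\zeta=1/\omega$. Take $\mu^2=\Lambda\zeta$, with $\Lambda$ to be chosen. The function $\psi=\sinh2p/(\cosh2p+\cosh2y)$ is analytic in $y^2$, and $\psi=\phi(p)+\frac12y^2\phi''(p)+O(y^4)$. So Eq.~\eqref{eq:plane} is smooth in $\zeta$ near $0$, and reads
\[
p'=-\kappa\,\partial_qH-\zeta p+O(\zeta^2),\qquad q'=\kappa\,\partial_pH-\zeta q+O(\zeta^2),
\]
where $H=H_0+\zeta\Lambda\sin^2\tau\,H_1$ and
\[
H_0=\Phi(p)+\Phi(q),\qquad H_1=\tfrac12\left(\sech^2p+\sech^2q\right).
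\]

\emph{The unperturbed oscillator.} On a nonzero level curve of $H_0$, put $\ell=e^{-H_0}$ and $k=\sqrt{1-\ell^2}$, so that $\sech p\,\sech q=\ell$. Along the flow of $H_0$, the variable $s=\tanh p$ satisfies $(s')^2=(1-s^2)(k^2-s^2)$. The period is therefore $4K(k)$, where $K$ is the complete elliptic integral of the first kind. It increases from $2\pi$ to $\infty$, with positive derivative.

Let $I$ be the enclosed area divided by $2\pi$. Let $\theta$ be the conjugate angle, with $\theta=0$ on the positive $p$-axis. Then $\partial_\theta p=-\partial_qI$ and $\partial_\theta q=\partial_pI$, and the frequency $\nu(I)=\pi/(2K)$ has $\nu'<0$. For each $\kappa$ there is a unique $I_\kappa$ with $\kappa\nu(I_\kappa)=1/2$, that is, with $K=\pi\kappa$.

By the symmetries of the square, the positive diagonal is $\theta=\pi/4$, and
\[
H_1=\sum_{j\ge0}a_j(I)\cos4j\theta .
\]
With $z=\sech^2p$ we have $H_1=\frac12(z+\ell^2/z)$. As $\theta$ goes from $0$ to $\pi/4$, $z$ increases from $\ell^2$ to $\ell$, so $H_1$ strictly decreases. Hence
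\[
a_1=\frac8\pi\int_0^{\pi/8}\left[H_1(\theta)-H_1(\tfrac\pi4-\theta)\right]\cos4\theta\,d\theta>0 .
\]

\emph{The return map.} In these coordinates,
\[
I'=-\zeta\left[\kappa\Lambda\sin^2\tau\,\partial_\theta H_1+p\,\partial_\theta q-q\,\partial_\theta p\right]+O(\zeta^2),\qquad
\theta'=\kappa\nu(I)+O(\zeta).
\]
On a compact annulus containing all the curves $I=I_\kappa$ in its interior, the flow from $\tau=0$ to $4\pi$ has the form
\[
(I,\theta)\mapsto(I+\zeta\mathcal M,\ \theta+2\pi+\mathcal T).
\]
Here $\mathcal M$ and $\mathcal T$ are smooth in $(I,\theta,\kappa,\zeta)$, and $\mathcal T=4\pi\kappa\nu(I)-2\pi$ at $\zeta=0$.

At $\zeta=0$ and $I=I_\kappa$, the angle at time $\tau$ is $\theta+\tau/2$. By the area formula, the mean of $p\,\partial_\theta q-q\,\partial_\theta p$ over one turn is $2I$. For $j\ge1$, the integral $\int_0^{4\pi}\sin^2\tau\,\sin(4j\theta+2j\tau)\,d\tau$ equals $-\pi\sin4\theta$ if $j=1$, and vanishes otherwise. Writing $\theta=\pi/4+\vartheta$, we obtain
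\[
\mathcal M=4\pi\kappa\Lambda\,a_1(I_\kappa)\sin4\vartheta-8\pi I_\kappa .
\]
For large $\Lambda$ this vanishes at
\[
\vartheta_\kappa=\tfrac14\arcsin\frac{2I_\kappa}{\kappa\Lambda\,a_1(I_\kappa)},
\]
where $\partial_\theta\mathcal M>0$. Moreover $\vartheta_\kappa\to0$ as $\Lambda\to\infty$, uniformly in $\kappa\in[1,R]$.

Gauss's formula gives $K=\pi/(2\,\mathrm{AGM}(1,\ell))\le\pi/(2\sqrt\ell)$. Since $K\ge\pi$ at resonance, $\ell\le1/4$. On the diagonal we thus have $\cosh p=\ell^{-1/2}\ge2$, so $p=q>1.3$. Fix $\Lambda$ so large that $p,q>1.2$ at the point $(I_\kappa,\pi/4+\vartheta_\kappa)$ for all $\kappa$.

\emph{Existence and stability.} At this point and $\zeta=0$ we have $\mathcal M=\mathcal T=0$ and $\partial_\theta\mathcal T=0$. Consequently
\[
\mathcal D:=\det\frac{\partial(\mathcal M,\mathcal T)}{\partial(I,\theta)}=-\partial_\theta\mathcal M\;\partial_I\mathcal T>0 .
\]
By the implicit function theorem and compactness of $[1,R]$, the zero persists for all small $\zeta$, continuously in $\kappa$ and with $\mathcal D>0$. It gives a solution of period $4\pi$ within $O(\zeta)$ of the unperturbed one.

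Let $\Pi$ be its monodromy matrix, for small $\zeta>0$. The exact vector field has divergence $-2\zeta$, so $\det\Pi=e^{-8\pi\zeta}\in(0,1)$. Next, $\det(\Pi-\Id)=\zeta\mathcal D>0$. Finally $\operatorname{tr}\Pi\to2$ as $\zeta\to0$, so $\det(\Pi+\Id)>0$. For a real $2\times2$ matrix, these three inequalities place both eigenvalues inside the unit circle.

Fix such a $\zeta$, which fixes $\omega$ and $\mu$. The matrices $\Pi$ form a compact family with spectral radii less than one, so their powers decay exponentially, uniformly in $\kappa$. This gives the bound on the propagator.

\emph{The recalled patterns.} At $\tau=j\pi$ we have $y=0$, and the angle is $\pi/4+\vartheta_\kappa+j\pi/2+O(\zeta)$. If $\zeta$ was chosen small enough, then $|p|,|q|>1$ at these times, with signs $(+,+)$, $(-,+)$, $(-,-)$, $(+,-)$ in turn. The vectors $\bs^\pm$ have complementary supports, so the signs of $p\bs^++q\bs^-$ are $\bu,-\bv,-\bu,\bv$. The orbit winds once around the origin, and therefore meets the ray $p=q>0$ at some time $t_*$. There $\bx^\rho=y\one+p\,\bu$.
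\end{proof}

\section{Capacity, fluctuations and lifetime}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
For each $k$, let $\X$ consist of the patterns of the other memories. Then $g\sum_{l\ne k}\rho_l\J_l=\X\G\X^T$ with $\G$ anti-symmetric. Apply Theorem~\ref{thm:main} with $\rho=g\rho_k$, and take a union bound over $k$.

By (G1), $|\ip{\bu^k}{\bu^l}|\le4\eta\le1/2$ for $l\ne k$, so these patterns differ on at least $N/4$ neurons. By part (i) of the theorem, the two orbits are at distance at least $1$ at time $0$. Their balls of radius $\delta$ are therefore disjoint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fluct}]
Choose $T$ with $Ce^{-\lambda T}\le1/2$. For memory $k$ and epoch $j$, apply Theorem~\ref{thm:main} to the matrix formed by $\X_j$ and the other memories, which has at most $\alpha N$ columns. A union bound over $k$ and over $\lceil e^{\alpha N/2}\rceil$ epochs gives the stated probability.

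Let $d_j=\|\bx(jT)-\bx^\rho(jT)\|$. If $d_j\le\delta$, then $d_{j+1}\le d_j/2+C(\sqrt\alpha+\epsilon)\le\delta$. By induction, $d_j\le2^{-j}\delta_0+2C(\sqrt\alpha+\epsilon)$. Within each epoch, use Eq.~\eqref{eq:main} once more.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:life}]
The standard bound for Gaussian matrices \cite[Section 7.3]{Vershynin} gives $\|\Z\|\le3\sigma$ with probability tending to one. The first claim then follows from Corollary~\ref{cor:cap}.

For the second, reveal also every coordinate of $\bv^k$ except $v_i^k$. Flipping $v_i^k$ changes the mean of $2(N-1)$ entries of $\W/g$, each by $2\rho_k/N$. The noise in each entry has standard deviation $\sigma/\sqrt N$. The two equally likely hypotheses are thus Gaussians whose means are less than $\sqrt8\,\rho_k/\sigma$ standard deviations apart. The optimal test errs with probability at least $\Pr(\mathcal N(0,1)>\sqrt2\rho_k/\sigma)$, which exceeds $0.3$ when $\rho_k\le\sigma/3$.
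\end{proof}

\section{Limits on real codes and on constant inputs}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
(a) For two solutions put $\bz=\bx-\bx'$ and $\br=\phi(\bx)-\phi(\bx')$. Since $0\le\phi'\le1$, we have $\|\br\|^2\le\ip\br\bz$. Define $\bh$ by $\dot\bh+\bh=\br$ and $\bh(0)=0$, so that $\bz=e^{-t}\bz(0)+\W\bh$. For any $T>0$, put
\[
L=\int_0^T\|\br\|^2dt=\int_0^T\left(\|\bh\|^2+\|\dot\bh\|^2\right)dt+\|\bh(T)\|^2 .
\]
Then
\begin{align*}
\int_0^T\ip\br{\mathbf S\bh}\,dt&=\int_0^T\ip\bh{\mathbf S\bh}\,dt+\tfrac12\ip{\bh(T)}{\mathbf S\bh(T)}\le sL,\\
\int_0^T\ip\br{\mathbf A\bh}\,dt&=\int_0^T\ip{\dot\bh}{\mathbf A\bh}\,dt\le\tfrac12\|\mathbf A\|L .
\end{align*}
Integrating $\|\br\|^2\le\ip\br\bz$ gives $(1-s-\|\mathbf A\|/2)L\le\|\bz(0)\|\sqrt L$. Hence $\br$ is square integrable on $[0,\infty)$. It follows that $\bh\to0$, and so $\bz\to0$.

(b) The real parts of the eigenvalues of $\W$ are at most $\lambda_{\max}(\mathbf S)\le0$. An equilibrium $\bx^*$ exists by Brouwer's theorem. The function
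\[
\ip\one{\Phi(\bx)-\Phi(\bx^*)}-\ip{\phi(\bx^*)}{\bx-\bx^*}
\]
is strictly convex, tends to infinity with $\|\bx\|$, and is minimal at $\bx^*$. Its time derivative is at most $-\ip{\phi(\bx)-\phi(\bx^*)}{\bx-\bx^*}$, which is negative for $\bx\ne\bx^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
Let $\X$ have columns $\bu^1,\dots,\bu^M$. We use the bound on $\X^T\X$ and (G3) from Lemma~\ref{lem:geo}, with $\alpha=\alpha_1$; neither involves the classes. An equilibrium has the form $\bx=\sum_lh_l\bu^l$ with $h_l=\rho_l\ip{\bu^l}{\phi(\bx)}$. For small $\alpha_1$ we have $(\sum_lh_l^2)^{1/2}\le2\|\bx\|$.

We first show that $\|\bx\|\le C\rho_k$. At most $N/L^2$ coordinates satisfy $|x_i|>L\|\bx\|$. By (G3), for a large absolute constant $L$ and small $\alpha_1$, they carry at most half of $\|\bx\|^2$. Therefore $\frac1N\sum_i|x_i|\ge\|\bx\|/(2L)$. The signs of $\bx$ and $\bu^k$ differ on at most $\delta_1N$ neurons, so
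\[
\rho_k\ge h_k\ge\ip{\bu^k}\bx-2\eta\|\bx\|\ge\left(\frac1{2L}-2\sqrt{\delta_1}-2\eta\right)\|\bx\|\ge\frac{\|\bx\|}{4L}
\]
for small $\delta_1$ and $\alpha_1$. The hypothesis also gives $\|\bx\|\ge1/4$.

Let $\mathbf D=\operatorname{diag}\phi'(\bx)$. The Jacobian is similar to $-\Id+\mathbf D^{1/2}\W\mathbf D^{1/2}$, and $\W\succeq\rho_l\bu^l(\bu^l)^T/N$. Stability thus implies $\rho_l\ip\one{\phi'(\bx)}\le1$ for every $l$. With the convention $\sign0=1$, we have $|\phi(x_i)-\sign x_i|\le\phi'(x_i)$. Since $N$ is odd, $|\ip{\bu^l}{\sign\bx}|\ge1/N$. Together these give $|h_l|\ge\rho_l/N-1$, and hence
\[
\rho_l/N\le1+2\|\bx\|\le6\|\bx\|\le24L\,\rho_k . \qedhere
\]
\end{proof}

\end{document}
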